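# THE BOUNDED ACTOR-CRITIC UNDER ε-GREEDY SELECTION: A SHARP TIMESCALE CONDITION, AND CONVERGENCE WITHOUT ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The bounded Actor-Critic (AC) is a Reinforcement Learning algorithm whose actor averages temporal-difference errors. An existing proof sketch argues that it finds an optimal policy under ε-greedy selection when the critic's learning rate $\beta_k$ is negligible relative to the actor's rate $\alpha_k$. This paper shows that the correct comparison is with $\alpha_k\varepsilon_k$. For regular two-timescale schedules, $\beta_k/(\alpha_k\varepsilon_k)\to0$ gives optimality whenever every state receives enough updates. If this quotient stays away from zero, the algorithm fails on some problem with positive probability, and it can oscillate forever although every coordinate meets the Robbins-Monro conditions. Arbitrary limiting ratios $\alpha_k/\beta_k\to\rho\in[0,\infty]$ are then studied. When states are visited comparably often, persistent oscillation is the only possible failure. It is excluded if the visit frequencies vary by a factor smaller than the reciprocal of the discount factor.

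## 1 INTRODUCTION

Reinforcement Learning solves Markov decision processes (MDPs) from simulated transitions. In the Actor-Critic (AC) of Barto et al. (1983), the actor accumulates temporal-difference (TD) errors, so its values can grow without bound. Lawhead and Gosavi (2019) obtained a bounded AC by averaging these errors instead.

Theorem 3 of Gosavi (2020) states that the bounded AC, with ε-greedy selection and vanishing exploration, delivers an optimal policy with probability 1 (*wp*1). Its proof is a sketch that assumes $\beta_k/\alpha_k\to0$ and evenly distributed updates. Two difficulties remain. The critic's mean update depends on the greedy action, so it is not Lipschitz in the actor's values. Also, non-greedy values move at the rate $\alpha_k\varepsilon_k$, so they need not be fast relative to the critic.

This paper improves that theorem in two ways.

- Theorem 1 gives the sharp timescale condition for the algorithm as implemented, with common deterministic learning rates on a single trajectory. Infinite exploration and $\beta_k/\alpha_k\to0$ are *not* sufficient.
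- Theorem 2 proves the original conclusion under weaker hypotheses. Timescale separation is removed, even distribution of the actor's updates is removed, and even distribution of the critic's updates is relaxed.

Section 2 gives the notation and related work, and Section 3 states the algorithm. Section 4 describes the MDP used for the negative result. Section 5 contains the theorems and proofs, and Section 6 concludes.

## 2 BACKGROUND AND LITERATURE REVIEW

### 2.1 Preliminaries and Notation

- $\mathscr S$, $\mathscr A(i)$: the finite state set and the finite action set of state $i$
- $p(i,a,j)$, $r(i,a,j)$: the transition probabilities and rewards
- $\lambda\in(0,1)$: the discount factor
- $V^k(i)$, $P^k(i,a)$: the critic's and actor's values in iteration $k$
- $\|\cdot\|$: the maximum norm
- $x^+=\max(x,0)$ and $x^-=\max(-x,0)$

The *advantage* of action $a$ under a vector $V$ is
$$A(i,a;V)=\sum_jp(i,a,j)\,[r(i,a,j)+\lambda V(j)]-V(i).$$
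The following facts are standard (Puterman 1994). The value $h_\mu$ of a deterministic policy $\mu$ is the unique solution of $A(i,\mu(i);V)=0$ for all $i$. The optimal value $h^*$ is the unique solution of $\max_aA(i,a;V)=0$ for all $i$. A policy $\mu$ is optimal exactly when $A(i,\mu(i);h^*)=0$ for all $i$.

### 2.2 Literature Review

Konda and Borkar (1999) analyzed tabular ACs with a fast critic. Bhatnagar et al. (2023) treated the reverse ordering, which is the one in Gosavi (2020). They obtain near-optimality for a projected softmax actor, assuming separated timescales and a positive update frequency for every state-action pair.

Hamza and Chen (2026) prove finite-time bounds for single-timescale ACs, including ε-greedy policy updates. They use an action-value critic, a fixed behavior policy, and a learning-rate ratio below a problem-dependent threshold. Tang et al. (2023) learn values and advantages, but their control update uses the Bellman optimality operator. Singh et al. (2000) handle vanishing exploration for SARSA, whose target approaches that of *Q*-Learning. These results do not cover an on-policy state-value critic driven by outdated advantage estimates.

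Several earlier ideas are used below. Williams and Baird (1993) showed that asynchronous policy iteration can cycle, and that it converges from a monotone starting point; see also Bertsekas and Yu (2010). The one-sided control of a Bellman residual in Lemma 4 adapts an idea of Tsitsiklis (2002). Limits of shifted trajectories are a standard tool (Borkar 1998; Benaïm 1999). Rings with "stay" and "move" actions appear in the counterexamples of Oliviers and Vinnicombe (2026) for Monte Carlo control, where episode starts are chosen from the current estimates. The oscillation constructed here is sustained by ordinary ε-greedy selection on one trajectory.

## 3 BOUNDED ACTOR-CRITIC

In iteration $k$, the system is in state $i_k$ and the following steps are performed.

- **Action selection.** One maximizer of $P^k(i_k,\cdot)$ is designated *greedy*, with ties broken arbitrarily. It is selected with probability $1-\varepsilon_k$, where $0<\varepsilon_k\le1/2$. Otherwise one of the other actions is selected uniformly, and the selection is called *exploratory*. A state with one action always selects it.
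- **Transition.** The selected action $a_k$ leads to $i_{k+1}$, and
$$\delta_k=r(i_k,a_k,i_{k+1})+\lambda V^k(i_{k+1})-V^k(i_k).$$
- **Updates.** With all other entries unchanged,
$$P^{k+1}(i_k,a_k)=(1-\alpha_k)P^k(i_k,a_k)+\alpha_k\delta_k,\qquad V^{k+1}(i_k)=V^k(i_k)+\beta_k\delta_k. \tag{1}$$

A run *succeeds* if $V^k\to h^*$ and $P^k(i,a)\to A(i,a;h^*)$ for all $(i,a)$. In that case every greedy policy is optimal after finitely many iterations.

The *α-mass* of a set of iterations is the sum of $\alpha_k$ over it, and the *β-mass* is defined likewise. The mass of a state, or of a state-action pair, is that of the iterations in which it is visited.

## 4 A TEST PROBLEM

The states are $x,y_1,\dots,y_L,z$, and $\lambda=1-\theta$. Only $x$ offers a choice.

- In $x$, the action *move* leads to $y_1$. Each of $J$ identical *stay* actions returns to $x$ with reward $-\theta$.
- State $y_j$ leads to $y_{j+1}$ for $j<L$.
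- State $y_L$ leads to $x$ with probability $g$, and otherwise to $z$.
- State $z$ leads to $x$ with probability $\zeta$, and otherwise to itself.

All other rewards are zero. The MDP is communicating, $h^*=0$, and every stay action is suboptimal.

Given $\Gamma>0$, take a sufficiently large absolute constant $L$ and set
$$g=e^{-L/2},\quad \Delta=\frac{700g}{L},\quad \theta=\frac{\Delta}{10L},\quad \zeta=\frac{\theta g}{L},\quad H=\frac{10L}{\theta},\quad J=\Big\lceil\frac{20\Gamma H}{\theta\Delta}\Big\rceil. \tag{2}$$

Informally, a period of staying lowers $V(x)$. This dip travels backward along the chain and later makes *move* look poor. Staying then becomes greedy again, and exploration corrects the actor too slowly to prevent another dip. Section 5.3 proves that this can repeat forever.

## 5 CONVERGENCE PROPERTIES

### 5.1 Conditions and Main Results

Let $t_k=\sum_{l<k}\beta_l$. The symbol $o(1)$ denotes a quantity that vanishes, uniformly over the intervals of iterations considered, as their left endpoint tends to infinity.

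**Condition 1.** The rates $\alpha_k,\beta_k\in(0,1]$ are determined by the history before $a_k$ is selected, and $\sum_k(\alpha_k^2+\beta_k^2)<\infty$. The sequence $\varepsilon_k$ is deterministic and tends to zero.

**Condition 2.** Every state has infinite β-mass, and every state-action pair has infinite α-mass.

**Condition 3.** The ratio $\rho_k=\alpha_k/\beta_k$ has a limit $\rho\in[0,\infty]$. If $\rho=0$, then $\rho_k$ is eventually non-increasing, and $\rho_l/\rho_k\to1$ uniformly over $|t_l-t_k|\le1$.

**Condition 4.** There are constants $d_i>0$ and $\kappa\ge1$ with the following property. For each fixed $T$, in any interval of total β-mass $\tau\le T$, the β-mass of state $i$ lies between $d_i\tau-o(1)$ and $\kappa d_i\tau+o(1)$.

A schedule is *regular* if it is deterministic, satisfies Condition 1, and has these properties:

- $\alpha_k$, $\beta_k$, $\varepsilon_k$ and $\beta_k/\alpha_k$ are eventually non-increasing;
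- $\beta_k/\alpha_k\to0$, $\beta_{k+1}/\beta_k\to1$, and $\sum_k\beta_k=\infty$.

**Theorem 1** Fix a regular schedule.

(a) Suppose $\beta_k/(\alpha_k\varepsilon_k)\to0$. For every MDP and all initial values, the run succeeds *wp*1 on the event that every state has infinite β-mass.

(b) Suppose $\liminf\beta_k/(\alpha_k\varepsilon_k)>0$ and $\sum_k\alpha_k\varepsilon_k=\infty$. There is a communicating MDP on which, from zero initial values, the following event has positive probability: Condition 2 holds, $V^k$ does not converge, and the greedy policy is suboptimal infinitely often.

(c) Suppose $\sum_k\alpha_k\varepsilon_k<\infty$. There is a one-state MDP on which, from zero initial values and with positive probability, the greedy policy is eventually always suboptimal.

Thus, when $\beta_k/(\alpha_k\varepsilon_k)$ has a limit in $[0,\infty]$, the guarantee in (a) holds **if and only if that limit is zero**.

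For example, take the rates of Gosavi (2020), $\alpha_k=(\log k)/k$ and $\beta_k=5/(k+10)$, for $k\ge2$. If $\varepsilon_k=(\log k)^{-q}$ eventually, with $q>0$, the guarantee holds exactly when $q<1$. Geometric decay of $\varepsilon_k$ and decay proportional to $1/k$ both fall under (c).

**Theorem 2** Suppose Conditions 1–4 hold *wp*1. If $\rho=\infty$, the rate $\alpha_k$ may also depend on $a_k$. For all initial values, the following hold *wp*1.

(a) Either the run succeeds, or there are $c,T>0$ such that $V^k$ varies by at least $c$ in every sufficiently late interval of β-mass at least $T$.

(b) If $\lambda\kappa<1$, the run succeeds.

Evenly distributed updates give each state an asymptotically fixed share of the β-mass. The setting of Gosavi (2020, Theorem 3) is therefore contained in the case $\rho=\infty$, $\kappa=1$. The hypotheses can also be checked from the model.

**Corollary 1** Suppose every deterministic policy $\mu$ induces an irreducible chain, with stationary law $\nu_\mu$. Let $\alpha_k,\beta_k,\varepsilon_k$ be deterministic and eventually non-increasing, satisfy Conditions 1 and 3, and have $\sum\beta_k=\sum\alpha_k\varepsilon_k=\infty$. Then Theorem 2 applies with
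$$\kappa=\max_{i,\mu,\mu'}\nu_\mu(i)/\nu_{\mu'}(i).$$

The corollary allows $\alpha_k\propto k^{-p}$ and $\beta_k\propto k^{-q}$ for any $p,q\in(1/2,1]$, in either order.

### 5.2 Basic Estimates

The critic's update is a convex combination, so $\|V^k\|$ never exceeds the larger of its initial value and $\max|r|/(1-\lambda)$. Hence $\delta_k$ and $P^k$ are bounded too. Four further facts will be used.

**(F1) Noise.** For each pair, the sums of $\delta_k-A(i_k,a_k;V^k)$ over its visits, weighted by $\alpha_k$ or $\beta_k$, converge *wp*1. Indeed, they are martingales with summable conditional variances. The same holds for centered indicators of selections and transitions. In particular, in any interval, the exploratory mass at a state is at most $o(1)\,(1+\text{the mass of that state})$.

**(F2) Averaging.** If $x_{k+1}\ge(1-\sigma_k)x_k+\sigma_kc+e_k$ for $m\le k<n$, with $\sigma_k\in[0,1]$, then
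$$x_n\ge c-(c-x_m)^+\exp\Big(-\sum_{k=m}^{n-1}\sigma_k\Big)-\max_{m\le l<n}\Big|\sum_{k=l}^{n-1}e_k\Big|.$$
To see this, iterate and sum by parts, using that the weights $\prod_{k<j<n}(1-\sigma_j)$ are monotone in $k$ and lie in $[0,1]$. The symmetric upper bound also holds. So after an interval in which a pair receives diverging α-mass, its actor value lies within $o(1)$ of the interval spanned by its advantages there.

**(F3) Pairwise minima.** For $a\ne b$, the quantity $\min\{P^k(i,a),P^k(i,b)\}$ can increase only through an exploratory selection of $a$ or $b$. Indeed, if $a$ is selected greedily, the minimum before the update equals $P^k(i,b)$, which is unchanged.

**(F4) Telescoping.** Let $S^k(i)=\sum_aP^k(i,a)$. When $i_k=i$,
$$\beta_k\delta_k=\beta_kP^k(i,a_k)+(\beta_k/\alpha_k)\,[S^{k+1}(i)-S^k(i)].$$

**Lemma 1** Under Conditions 1 and 2, *wp*1, a run succeeds if $V^k$ converges.

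*Proof.* Let $V^\infty$ be the limit. By (F1) and (F2), $P^k(i,a)\to A(i,a;V^\infty)$. Greedy actions therefore eventually attain $c_i=\max_aA(i,a;V^\infty)$. Over an interval in which $i$ has β-mass $\tau$, the value $V(i)$ changes by $(c_i+o(1))\tau+o(1)$. Infinite mass forces $c_i=0$, so $V^\infty=h^*$. □

### 5.3 Proof of Theorem 1

**Part (a).** Let $\bar c=\limsup_k\max_i(V^k(i)-h^*(i))^+$. For every action, the critic's expected target at $i$ is at most $h^*(i)+\lambda\bar c+o(1)$. By (F2), $\bar c\le\lambda\bar c$, so $\bar c=0$.

Next let $c=\limsup_k\max_i(h^*(i)-V^k(i))^+$. Fix a state $i$, an optimal action $a^*$, and $\ell<h^*(i)-\lambda c$. Eventually $A(i,a^*;V^k)\ge\ell-V^k(i)$.

Fix $\eta>0$, and take an interval ending at $k$ in which $i$ has β-mass between $\eta$ and $2\eta$. There $V(i)$ varies by $O(\eta)$. By (F1), the α-mass of $(i,a^*)$ in this interval is at least
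$$|\mathscr A(i)|^{-1}\sum_{l:\,i_l=i}\alpha_l\varepsilon_l-o(1),$$
which diverges with $k$. Applying (F2) and letting $\eta\to0$ gives
$$\max_aP^k(i,a)\ge P^k(i,a^*)\ge\ell-V^k(i)-o(1).$$

The last terms in (F4) form a convergent series, by Dirichlet's test. Using (F1) for the exploratory selections, at visits to $i$ one obtains
$$V^{k+1}(i)\ge(1-\beta_k)V^k(i)+\beta_k(\ell-o(1))+e_k,$$
with $\sum e_k$ convergent. Thus $\liminf V^k(i)\ge\ell$. It follows that $c\le\lambda c$, so $V^k\to h^*$. Every pair has infinite α-mass by the estimate above, and Lemma 1 applies.

**Part (b).** Choose $\Gamma$ with $\alpha_k\varepsilon_k\le\Gamma\beta_k$ eventually, and start the MDP of Section 4 in $x$. Define
$$u_k=-V^k(x),\qquad w_k=-\lambda V^k(y_1),\qquad Z_k=P^k(x,\text{move}),\qquad Y_k=\max_{a\text{ a stay}}P^k(x,a).$$
All critic values remain in $[-1,0]$. The TD error is $-\theta(1-u_k)$ for a stay and $u_k-w_k$ for a move. Hence $Y_k\in[-\theta,0]$ and $Z_k\in[-1,1]$.

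With positive probability, only stays are selected before a large iteration $K$. Then $u_K\ge1/2$, and the other critic values are zero. Condition on such a history. By Doob's inequality, with probability at least $1/2$, all martingale sums in (F1) over intervals after $K$ are at most a constant times $(\sum_{k\ge K}(\alpha_k^2+\beta_k^2))^{1/2}$ in absolute value.

The rest of the proof takes place on this event. The constants (2) are fixed first and $K$ is then taken large, so every $o(1)$ is uniformly small after $K$. Any set of iterations after $K$ with a fixed positive β-mass has α-mass diverging with $K$.

*Step 1: The clock and the delay line.* Let $s_k$ be the β-mass of the moves in $[K,k)$. Below, "time" refers to this clock. Put $u(s)=u_k$ for $s\in[s_k,s_{k+1})$ when $k$ is a move, and $u(s)=0$ for $s<0$. Stays do not decrease $u$, and $w\ge0$. Therefore
$$u_l\ge u_k\exp\{-(1+o(1))(s_l-s_k)\},\qquad l\ge k\ge K. \tag{3}$$

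Write $U=-V$. The mean increment of $U(z)$ at a visit is at most $\beta_k(\zeta-\theta U(z))$. So (F2) gives $U(z)\le g/L+o(1)$.

A move in iteration $k$ is followed by one update of each $y_j$, with rate $(1+o(1))\beta_k$. These updates are an Euler scheme, started from zero, for
$$\dot U_j=\lambda U_{j+1}-U_j\quad(1\le j\le L),\qquad U_{L+1}=gu+(1-g)U(z).$$
The accumulated perturbation is $o(1)$ on time intervals of length at most one. The linear system is exponentially stable, so the approximation error is $o(1)$ uniformly in time. Let $f$ be the Gamma$(L,1)$ density. Since $\lambda^{L+1}\ge1/2$,
$$\tfrac g2(f*u)(s_k)-o(1)\ \le\ w_k\ \le\ g\,(f*u)(s_k)+g/L+o(1)\ \le\ 2g. \tag{4}$$

Return times to $x$ have uniformly geometric conditional tails, so $x$ has positive lower visit frequency. By monotonicity of the schedules, both $\beta_k$ and $\alpha_k\varepsilon_k$ have infinite sums over visits to $x$. Every action at $x$ therefore has infinite α-mass.

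If $s_k$ were bounded, then $u_k\to1$, and (4) would give $Z_k>0$ eventually. Move would then be greedy and have infinite β-mass, a contradiction. Hence $s_k\to\infty$. Each $y_j$, and by (F1) also $z$, then has infinite β-mass. Since $\alpha_k\ge\beta_k$ eventually, Condition 2 holds.

*Step 2: Recovery.* Let $c\in\{2g,\Delta/2\}$. An interval on which $w\le c$ and $2c\le u\le b$ lasts at most $\log(b/c)+2+o(1)$ time units.

Indeed, moves have TD error at least $c$ there. After one time unit, $Z>0\ge Y$, so all further stays are exploratory. At elapsed time $s$, it follows that $u-c\le be^{-(s-1)}+o(1)$. This is less than $c$ at $s=\log(b/c)+2$.

*Step 3: A small disturbance triggers a large one.* The claim is as follows.

> Let $K\le k_1\le k_2$ and $s_{k_2}-s_{k_1}\le2L$. If $u_{k_2}\ge u_{k_1}+3\Delta$ or $Z_{k_2}\le-2\theta$, then $u_k\ge1/2$ for some $k$ in $I=\{k\ge k_1:s_k\le s_{k_2}+1\}$.

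Suppose instead that $u<1/2$ on $I$. Each stay raises $u$ by at least $\beta_k\theta/2$, and each move lowers it by at most $\beta_k$. So $x$ has β-mass at most $H$ in $I$. By (F1), the exploratory β-mass in $I$ is $o(1)$, and each action has exploratory α-mass at most $\Gamma H/J+o(1)$.

Put $m_k=\min(Y_k,Z_k)$. Applying (F3) to each pair consisting of move and one stay action gives
$$m_l\le m_k+4\Gamma H/J+o(1)\le m_k+\theta\Delta/4\qquad(k\le l\text{ in }I). \tag{5}$$

It suffices to show that move is never greedy from $k_2$ to the end of $I$. Its β-mass there would then be $o(1)$, whereas the definition of $I$ makes it at least 1.

If $Z\le-2\theta$ somewhere in $[k_1,k_2]$, then (5) gives $m<-\theta\le Y$ afterward. Thus $Z<Y$, as required.

Otherwise, each move in $[k_1,k_2)$ satisfies
$$\beta_k\delta_k\ge-2\theta\beta_k+(\beta_k/\alpha_k)(Z_{k+1}-Z_k).$$
Summing by parts, the moves in any subinterval raise $u$ by a net amount of at most $4\theta L+o(1)\le\Delta/2$. A rise of $\Delta-o(1)$ therefore requires greedy stays of β-mass at least $\Delta/3$. Some single stay action receives at least $\Delta/(3J)$ of this mass.

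Write $b=u_{k_1}$. Apply this observation first to the passage from $b$ to the first crossing of $b+\Delta$. At the last greedy selection of that stay action in this passage, (F2) gives $Y\le-\theta(1-b-\Delta)+o(1)$. By (5), on the rest of $I$,
$$m\le-\theta(1-b-\Delta)+\theta\Delta/4+o(1). \tag{6}$$

Next apply it to the final passage from $b+2\Delta$ to the first crossing of $b+3\Delta$. At that crossing,
$$Y\ge-\theta(1-b-2\Delta)-o(1),$$
and this bound persists while $u\ge b+2\Delta$. Comparison with (6) gives $Y>m$, so $Z<Y$. Only exploratory moves can now lower $u$, and their total effect in $I$ is $o(1)$. Hence $u\ge b+2\Delta$ and $Z<Y$ through the end of $I$. This proves the claim.

*Step 4: Repetition.* Call iteration $k$ a *spike* if $u_k\ge1/2$ and $u(s)\le1/L$ on $[s_k-L/4,\,s_k-1)$. Iteration $K$ is a spike. Given any spike, measure time from it. Two bounds follow from (4).

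First, a Gamma$(L,1)$ variable $\xi$ has mean and variance $L$. For $s\in[13L/16,15L/16]$, Chebyshev's inequality gives
$$(f*u)(s)\le1/L+\Pr\{|\xi-L|\ge L/16-1\}\le300/L,\qquad\text{so}\quad w\le\Delta/2. \tag{7}$$
Second, (3) gives $u(s)\ge1/6$ on $[0,1]$, and Stirling's formula gives $f\ge1/(3\sqrt L)$ on $[L-1,L+1]$. Hence, for $s\in[L,L+1]$,
$$w\ge g/(36\sqrt L)-o(1)\ge6\Delta. \tag{8}$$

By Step 2, there is a later iteration $k_0$, at time at most $L/2+2$, with $u_{k_0}<4g$. By (3), its time is at least 1.

Suppose $u$ does not reach $1/2$ between $k_0$ and time $L+3$. Step 3 then keeps $u<4g+3\Delta\le5g$ until time $L+2$. Since $L/8>\log(10g/\Delta)+3$, Step 2 and (7) show that $u<\Delta$ at some time in $[13L/16,15L/16]$. Step 3 then keeps $u<4\Delta$ until time $L+2$. By (8), moves during $[L,L+1]$ have TD error at most $-2\Delta$, so $Z$ falls below $-2\theta$. Step 3 now gives a contradiction.

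Let $k''$ and $k'$ be the first iterations after $k_0$ with $u\ge5g$ and $u\ge1/2$, respectively. Step 3 gives $s_{k'}\le s_{k''}+1$, and $u_{k''}\le6g$. By (3),
$$u(s)\le6g\,e^{L/4+o(1)}\le1/L\qquad\text{on }[s_{k'}-L/4,\,s_{k'}-1).$$
Thus $k'$ is another spike.

By induction, $V^k(x)\le-1/2$ and $V^k(x)>-4g$ both occur infinitely often. Between $k''$ and $k'$, moves have β-mass at most 1 and raise $u$ by at most $2g$. So stays have β-mass at least $1/4$ there, and by (F1) some of them are greedy. This proves (b).

**Part (c).** Take one state, with actions 1 and 2 paying $-1$ and $-2$. Put $h=-2/(1-\lambda)$. With positive probability, action 1 is selected first and action 2 is then selected until a large iteration $K$. At that point $P(1)=-c$, where $c>0$ is the first actor rate, while $V-h$ and $P(2)$ are $o(1)$.

Restrict to small martingale sums as in (b). The entire remaining exploratory α-mass is then $o(1)$. While action 2 is greedy,
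$$V^{k+1}-h=(1-(1-\lambda)\beta_k)(V^k-h)+\beta_k\mathbf 1\{k\text{ is exploratory}\}.$$
By (F1) and (F2), $V-h$ remains $o(1)$. So do the TD errors of action 2, and hence $P(2)$. Meanwhile $P(1)=-c+o(1)$. Action 2 therefore remains greedy forever. □

### 5.4 Proof of Theorem 2

Fix a run on which the conditions and (F1) hold. Interpolate $V^k$, and the cumulative β-mass of each pair, linearly in the clock $t_k$. Shift the origin to times tending to infinity. By the Arzelà-Ascoli theorem, along a subsequence the critic converges locally uniformly on $\mathbb R$ to a bounded Lipschitz function $v$. The mass increments converge to integrals of densities $\pi_{ia}\ge0$.

Call $(v,\pi)$ a *limit path*, and write $A_{ia}(t)=A(i,a;v(t))$. By (F1) and Condition 4, almost everywhere (a.e.),
$$\dot v_i=\sum_a\pi_{ia}A_{ia},\qquad d_i\le D_i:=\sum_a\pi_{ia}\le\min(1,\kappa d_i). \tag{9}$$
By a diagonal argument, limit paths are closed under shifts and under limits, taken locally uniformly for $v$ and weak-* for $\pi$. Action $a$ is *active* at $(i,t)$ if $\pi_{ia}(t)>0$. Statements about active actions refer to the full-measure set of times at which the relevant derivatives exist and satisfy their equations.

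**Lemma 2** Let $\rho<\infty$. For every limit path, after discarding some actions that are never active, there are bounded Lipschitz functions $X_{ia}$ on $\mathbb R$ with the following properties. With $M_i=\max_aX_{ia}$ and $G_i=\arg\max_aX_{ia}$,
$$\dot X_{ia}=\pi_{ia}(A_{ia}-\rho M_i),\qquad \pi_{ia}=0\ \text{ for }a\notin G_i, \tag{10}$$
and $\min(X_{ia},X_{ib})$ is non-increasing whenever $a\ne b$.

*Proof.* If $\rho>0$, let $X$ be a subsequential limit of the shifted $P/\rho$. Near a time at which $X_{ia}<M_i$, action $a$ is selected only by exploration. The assertions follow from (1), (F1) and (F3).

Let $\rho=0$. It is first shown that $\max_aP^k(i,a)\to0$. Use the α-mass of state $i$ as the clock, and let $(q_a)$ be any limit of shifts of $P(i,\cdot)$. Non-maximal coordinates are locally constant. Multiply (F4) by $\rho_k$. The series $\sum_k\rho_k(V^{k+1}(i)-V^k(i))$ converges by Dirichlet's test, so $\sum_a\dot q_a=-q$, where $q=\max_aq_a$. All maximal coordinates have derivative $\dot q$ a.e. Hence $n(t)\dot q=-q$, with $1\le n(t)\le|\mathscr A(i)|$. Boundedness on $\mathbb R$ forces $q=0$.

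Return to the clock $t_k$. For the shift centered at iteration $k_n$, consider
$$\big[P^k(i,a)-\max_bP^{k_n}(i,b)\big]\big/\rho_{k_n}.$$
On bounded time intervals, its increments at visits to $(i,a)$ are $(1+o(1))\beta_k(\delta_k-P^k(i,a))$, by Condition 3. Along a subsequence, each coordinate either converges locally uniformly or tends to $-\infty$. Coordinates of the second kind are never active and are discarded. At least one coordinate remains. Greedy values tend to zero, so (10) follows, and (F3) gives the monotonicity.

Finally, $\sum_aX_{ia}-v_i$ is constant, so $M_i$ is bounded below. A coordinate below that bound is locally constant, hence constant. All coordinates are therefore bounded below. Their sum is bounded, so they are bounded above as well. □

The index $i$ is dropped when a single state is considered. Let $n=|G|$. Maximal coordinates have the same derivative a.e., so
$$\dot M=\pi_a(A_a-\rho M)\quad\text{for all }a\in G,\qquad \dot v=D\rho M+n\dot M. \tag{11}$$
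Moreover,
$$n\ge2\quad\Longrightarrow\quad\dot M\le0\ \text{ and }\ \rho M\le0. \tag{12}$$
The first inequality follows from the monotone pairwise minima. These also give $M(s)\ge M(t)$ for all $s\le t$ when $n(t)\ge2$. Since $D\rho M$ is the derivative of the bounded function $v-\sum_aX_a$, the second inequality follows.

Call a limit path *improving* if, for some constant $C$,
$$A_{ib}(t)\ge A_{ia}(s)-C(t-s) \tag{13}$$
whenever $s\le t$, $a$ is active at $(i,s)$, and $b$ is active at $(i,t)$. On such a path, a change of action never lowers the current advantage.

**Lemma 3** If $\rho=\infty$, every limit path is improving. If $\rho<\infty$, every limit path has an improving limit of forward shifts.

*Proof.* Let $\rho=\infty$ and $\eta>0$. In the shifted runs, $a$ receives diverging α-mass in $[s-\eta,s]$. The greedy selections of $b$ receive diverging α-mass in $[t,t+\eta]$. At the last of these selections, (F2) gives
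$$\min_{[s-\eta,\,t+\eta]}A_{ia}-o(1)\le P(i,a)\le P(i,b)\le\max_{[t,\,t+\eta]}A_{ib}+o(1).$$
Pass to the limit and let $\eta\to0$. Lipschitz continuity gives (13).

Let $\rho<\infty$. The pairwise minima in Lemma 2 converge as $t\to\infty$. A limit of shifts of $(v,\pi,X)$ toward $+\infty$ therefore satisfies (9) and (10) with constant pairwise minima. A state with one retained action needs no argument. In any other state, the second largest coordinate is a constant $m$, and ties occur exactly when $M=m$. At almost every tie, $\dot M=0$, so active actions have advantage $\rho m$.

If $[s,t]$ contains no tie, then $a=b$ and (13) is immediate. Otherwise, let $s'$ and $t'$ be its first and last ties. Then $A_a(s')\le\rho m$. This was just shown if $s'=s$. If $s'>s$, it follows from (10), because $X_a=M$ reaches $m$ from above at $s'$. Symmetrically, $A_b(t')\ge\rho m$. Lipschitz continuity again gives (13). □

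**Lemma 4** On an improving limit path, $v$ is non-decreasing if either $\lambda\kappa<1$ or $v$ is constant on some half-line $(-\infty,t_0]$. If $v$ is constant on $\mathbb R$, it equals $h_\mu$ for a deterministic policy $\mu$.

*Proof.* By (13) with $s=t$, the active actions at $i$ share one advantage $b_i(t)$, and $\dot v_i=D_ib_i$. If $v$ is constant, then $b_i=0$ for all $i$, which proves the last assertion.

By (13), $b_i+Ct$ is non-decreasing and $b_i^--Ct$ is non-increasing. Almost everywhere on the set where $b_i=A_{ia}$, the derivatives of these two functions agree. Thus, for an active $a$,
$$\dot b_i=\lambda\sum_jp(i,a,j)D_jb_j-D_ib_i.$$
Put $E=\max_jd_jb_j^-$. Then $\frac{d}{dt}b_i^-\le\lambda\kappa E-d_ib_i^-$ a.e. The singular part of the derivative of $b_i^-$ is non-positive, so integration gives
$$d_ib_i^-(t)\le\lambda\kappa\int_{-\infty}^td_ie^{-d_i(t-s)}E(s)\,ds.$$
If $\lambda\kappa<1$, taking essential suprema gives $E=0$. If $E=0$ on a left half-line, Gronwall's inequality gives the same conclusion. □

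Let $\mathscr H$ be the set of vectors $h$ such that $v\equiv h$ on some limit path. By Lemmas 3 and 4, $\mathscr H$ consists of values of deterministic policies, so it is finite. The next lemma shows that such a vector can be left only in the upward direction.

**Lemma 5** Let $h\in\mathscr H$ and let $R>0$ be sufficiently small. If a limit path satisfies $\|v(t)-h\|\le R$ for all $t\le0$, then $v=h$ on a left half-line, and $v$ is non-decreasing on $\mathbb R$.

*Proof.* Call an action *positive*, *neutral* or *negative* according to the sign of $A(i,a;h)$. Let $\gamma$ be the smallest non-zero value of $|A(i,a;h)|$, or 1 if there is none. Require $2R\le\gamma/4$, and also $(2+3\rho)R\le\gamma/4$ if $\rho<\infty$. For $t\le0$, all advantages are within $2R$ of their values at $h$.

*Step 1: On some half-line $(-\infty,t_0]$, no positive action is active, and a negative action is active only if a neutral action of the same state has negative advantage.*

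Suppose $\rho=\infty$. By (13), for $t\le0$ the type of the active actions can change only in the order negative, neutral, positive. It is therefore constant on a left half-line. Since $v$ is bounded, that type is neutral.

Suppose $\rho<\infty$, and put $W=\sum_aX_a-M$. By (11) and (12), $\dot W=(n-1)\dot M\le0$, so $W$ has a finite limit at $-\infty$. Also,
$$\dot M=-D\rho M+\tfrac{d}{dt}(v-W).$$
For $\rho>0$, variation of constants bounds $|M(t)|$ by the oscillation of $v-W$ on $(-\infty,t]$. Hence, for every finite $\rho$, $|\rho M|\le3\rho R$ on a half-line $(-\infty,t_1]$ with $t_1\le0$. There $A_a-\rho M$ is positive for positive actions and negative for negative actions.

If a positive action is active at $t<t_1$, then $\dot M>0$, so by (12) it is the unique maximizer. It remains so until $t_1$, since its coordinate increases while the others are constant. Thus $\dot v_i\ge d_i\gamma/2$ on $[t,t_1]$, which forces $t_1-t\le4R/(d_i\gamma)$. So no positive action is active before some $t_0\le t_1$.

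Next, $G(t)$ contains a neutral or positive action for every $t\le t_1$. To see this, note that while $G$ contains only negative actions, $M$ is non-increasing and the coordinates of all other types are constant. Their gap below $M$ cannot close backward in time. The situation would thus persist to $-\infty$ with $\dot v_i\le-d_i\gamma/2$, contradicting boundedness.

Finally, if a negative action is active, then $\dot M<0$. By (11), every $b\in G$ has $A_b<\rho M$, so none is positive. Hence $G$ contains a neutral action $b$, and $n\ge2$. By (12), $A_b<\rho M\le0$.

*Step 2: $v=h$ on $(-\infty,t_0]$.* Put $U=v-h$. Let $c_+$ and $c_-$ be the suprema of $U_i^+$ and $U_i^-$ over all states and this half-line.

Step 1 gives $\dot U_i\le D_i(\lambda c_+-U_i)$. Boundedness backward in time yields $U_i\le\lambda c_+$, so $c_+=0$.

Wherever $U_i<-\lambda c_-$, every neutral action has advantage at least $-\lambda c_--U_i>0$. By Step 1, only neutral actions are active there, and $\dot U_i\ge D_i(-\lambda c_--U_i)$. This would make $U_i$ unbounded backward in time. Hence $c_-\le\lambda c_-$, so $c_-=0$.

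*Step 3: Monotonicity after $t_0$.* For $\rho=\infty$, this is Lemma 4. For $\rho<\infty$, define
$$B_i(t)=\max_{a\in G_i(t)}A_{ia}(t),\qquad E(t)=\sup_{s\le t}\max_i\max\{B_i(s)^-,(\rho M_i(s))^-\}.$$
Up to $t_0$, Steps 1 and 2 give $B_i\ge0$. On that half-line, (11) gives $n\dot M=-D\rho M$, so boundedness forces $\rho M=0$. Thus $E(t_0)=0$.

By (11), $\dot M\ge-E$ wherever $\rho M\le0$. If $n=1$, then $\dot v=DB\ge-E$. If $n\ge2$, then (11) and (12) give $\dot v\ge-(1+n)E$. Hence, for a constant $C$,
$$\dot v_i\ge-CE,\qquad(\rho M_i(t))^-\le\rho\int_{t_0}^tE. \tag{14}$$

Fix a state and $t>t_0$. There are a time $s\in[t_0,t]$ and an action $b$ such that
$$b\in G\text{ throughout }[s,t],\qquad A_b(s)\ge\min(0,\rho M(s)). \tag{15}$$
Indeed, no action leaves $G$ while $M$ is non-increasing, because non-maximal coordinates are constant. If $\dot M\le0$ a.e. on $[t_0,t]$, take $s=t_0$ and an action attaining $B(t_0)$. Otherwise, let $s$ be the essential supremum of the times in $[t_0,t]$ with $\dot M>0$. At those times, the unique maximizer has advantage above $\rho M$. One action $b$ plays this role at times approaching $s$, and (15) follows by continuity.

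While $b\in G_i$ and $A_{ib}<0$, relations (9), (11) and (12) give $\dot v_i\le0$. Therefore
$$\dot A_{ib}=\lambda\sum_jp(i,b,j)\dot v_j-\dot v_i\ge-CE.$$
With (14) and (15), this yields $B_i(t)^-\le(\rho+C)\int_{t_0}^tE$. Thus $E(t)\le(\rho+C)\int_{t_0}^tE$. Gronwall's inequality gives $E=0$, and (14) shows that $v$ is non-decreasing. □

*Proof of Theorem 2.* Suppose $\mathscr H\ne\emptyset$, and choose $h\in\mathscr H$ with the largest coordinate sum. Assume $V^k\not\to h$. Choose $R$ as in Lemma 5 with $R<\limsup\|V^k-h\|$.

The interpolated critic stays within $R/2$ of $h$ on arbitrarily long and late intervals. Center the shifts at the first subsequent times at which its distance from $h$ equals $R$. A resulting limit path has $\|v(t)-h\|\le R$ for $t\le0$, with equality at $t=0$. By Lemma 5, it increases to a limit $h'\ge h$ with $h'\ne h$. Its forward shifts show that $h'\in\mathscr H$, contradicting the choice of $h$. Hence $V^k\to h$, and the run succeeds by Lemma 1.

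If the second alternative in (a) fails, there are arbitrarily long and late intervals on which the critic varies arbitrarily little. These produce a constant limit path, so $\mathscr H\ne\emptyset$. This proves (a).

If $\lambda\kappa<1$, Lemmas 3 and 4 give a bounded non-decreasing limit path. Its limit at $+\infty$ belongs to $\mathscr H$. This proves (b). □

*Proof of Corollary 1.* Fix $i$. The average-reward optimality equation for a finite unichain MDP has a solution, and its gain is attained by a deterministic policy (Puterman 1994, Section 8.4). Applied to the reward $\mathbf 1\{j=i\}$, this gives a vector $\phi$ with
$$\mathbf 1\{j=i\}\le\max_\mu\nu_\mu(i)+\phi(j)-\sum_{j'}p(j,a,j')\phi(j')\qquad\text{for all }(j,a).$$
Minimization gives the reverse inequality, with $\min_\mu\nu_\mu(i)$ and another vector.

Evaluate these inequalities along the run, multiply by $\beta_k$, and sum over an interval. The terms in $\phi$ are $o(1)$, by summation by parts and martingale convergence. This gives Condition 4 with $d_i=\min_\mu\nu_\mu(i)$, and infinite β-mass for every state. Using the weights $\alpha_k\varepsilon_k$ instead, and then (F1), gives infinite α-mass for every pair. □

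## 6 CONCLUSIONS

For regular two-timescale schedules, convergence of the bounded AC on all MDPs is governed by $\beta_k/(\alpha_k\varepsilon_k)$. When visit frequencies vary by a factor smaller than $1/\lambda$, no ordering of the two learning rates is needed.

The results are asymptotic, and no convergence rate is claimed. The MDP of Section 4 is very large and has a discount factor close to one. Three questions remain open: (i) how small an oscillating example can be, (ii) whether the bound $\lambda\kappa<1$ can be relaxed when every policy is irreducible, and (iii) whether finite-time bounds hold under Theorem 2.
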